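# The Price of Strong Convergence for Split Monotone Variational Inclusion Problems in Infinite-Dimensional Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Moudafi's iteration for the split monotone variational inclusion problem may converge only weakly, and many methods have been designed both to converge strongly and to be faster. We show that, on a separable infinite-dimensional Hilbert space, these aims cannot both be met on all problems. Take any deterministic or randomized method that accesses a problem only by evaluating its operators and resolvents, and that converges in norm whenever a solution exists. For arbitrary positive null sequences $\{a_n\}$ and $\{b_n\}$, we construct a problem, depending on the method, with two properties. Moudafi's iteration, from every starting point and with every step size, is eventually within $a_n$ of its limit. Yet for every $n$, the $n$-th iterate of the method is at distance at least $b_n$ from the solution set (with any prescribed probability below one, if the method is randomized). Conversely, we give strongly convergent methods that keep a prescribed rate of Moudafi's iteration, up to a shift of the index, when that rate is uniform on bounded sets or when the solution is unique.

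**Mathematics Subject Classifications:** 47H05, 47H09, 47J25, 90C60

**Keywords:** Split monotone variational inclusion problem, Strong convergence, Proximal point algorithm, Arbitrarily slow convergence, Hilbert space

## 1 Introduction and preliminaries

Let $H_1$ and $H_2$ be real Hilbert spaces linked by a bounded linear operator $A:H_1\to H_2$. Suppose that $B_1,B_2$ are maximal monotone operators and $f,g$ are $\beta$-inverse strongly monotone operators on $H_1,H_2$, respectively. Extending the split feasibility problem of Censor and Elfving [1], Moudafi [2] posed the split monotone variational inclusion problem (SMVIP):

$$\text{find } x^*\in H_1 \text{ with } 0\in f(x^*)+B_1(x^*) \text{ and } 0\in g(Ax^*)+B_2(Ax^*). \tag{1.1}$$

We write $\Omega$ for its solution set and $J^B_\lambda=(I+\lambda B)^{-1}$. With $U=J_\lambda^{B_1}(I-\lambda f)$ and $T=J_\lambda^{B_2}(I-\lambda g)$, he proved weak convergence of the iteration

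$$p_{n+1}=Mp_n,\qquad M=U\big(I-\gamma A^*(I-T)A\big). \tag{1.2}$$

Strong convergence can fail, by the examples of Güler [3] and Hundal [4]; see also [5] and the recent examples [6, 7] for Cesàro means and FISTA.

Strong convergence can be forced by Halpern's anchoring [8, 9] or by additional projections [10, 11]. To gain speed as well, these devices are often combined with the inertial step of Alvarez and Attouch [12]. In 2020, Huang and Wang [13] proved strong convergence, under conditions on the parameters, of

$$w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=\alpha_nu+(1-\alpha_n)Mw_n, \tag{1.3}$$

and they reported an example in which it approaches the solution faster than (1.2). Later, He, Xu, Dong and Mei [14] chose the anchoring weights adaptively, to improve on Halpern's iteration while keeping strong convergence. Behind such work lies a basic question: *is there a method that converges strongly on every solvable problem and is never essentially slower than (1.2)?*

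Worst-case theory does not settle this. For the fixed point residual of a nonexpansive map, the strongly convergent Halpern iteration is even minimax optimal [15, 16]. General lower complexity bounds [17, 18] apply to the plain iteration too, so they do not separate it from other methods. The results on arbitrarily slow convergence in [19] and on noncomputable rates in [20] concern particular iterations or families of iterations.

In this paper we answer the question negatively in separable infinite-dimensional spaces, for all methods that access the data by evaluations. The error is measured by the distance to $\Omega$. Theorem 2.1 shows that each such method, if it always converges strongly, is arbitrarily slow on some problem on which (1.2) is eventually arbitrarily fast from *every* starting point. The time at which the fast rate sets in depends on the starting point, and the solution need not be unique. Theorem 2.3 shows that neither feature can be removed.

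The proof uses some classical ideas. Moving an orbit through successive orthogonal directions comes from Genel and Lindenstrauss [21] and Hundal [4]. Changing a problem without changing earlier answers is the resisting oracle technique of [17]. Diagonal arguments against universal acceleration of convergence go back to Delahaye and Germain-Bonne [22].

We write $P_C$ for the metric projection onto $C$, $d(x,C)$ for the distance to $C$, $a\vee b=\max\{a,b\}$ and $a^+=a\vee0$. Let $H$ be a separable infinite-dimensional real Hilbert space. Let $\mathcal P$ be the set of proper lower semicontinuous convex functions on $H$ with bounded domain. Each $\Phi\in\mathcal P$ defines the SMVIP

$$H_1=H_2=H,\quad A=I,\quad f=g=0,\quad B_1=\partial\Phi,\quad B_2=0. \tag{1.4}$$

Here $\Omega=\operatorname{argmin}\Phi\neq\emptyset$, and for every $\gamma$ the operator $M$ is $J^\Phi_\lambda:=J_\lambda^{\partial\Phi}$. The point $J^\Phi_\lambda z$ is the unique minimizer of $\lambda\Phi+\frac12\|\cdot-z\|^2$.

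**Definition 1.1.** A *query* is a pair $(\lambda,z)\in(0,\infty)\times H$, and its *answer* is $(J^\Phi_\lambda z,\Phi(J^\Phi_\lambda z))$. A *method* draws a random seed $\omega$ and then proceeds in steps. At each step it makes a query and may announce its next iterate. All its choices are measurable functions of $\omega$ and the earlier answers. The method is *strongly convergent* if, for every $\Phi\in\mathcal P$, it almost surely announces an infinite sequence $z_1,z_2,\dots$ that converges in norm.

Any algorithm for (1.1) with measurable rules that accesses the data by evaluating $A,A^*,f,g$ and resolvents restricts to a method on the problems (1.4). Inertia, memory, line searches and any finite number of queries per iterate are allowed.

**Lemma 1.2.** [2] *If $\Omega\ne\emptyset$, $0<\lambda<2\beta$ and $0<\gamma<1/\|A\|^2$, then $M$ is averaged and $\operatorname{Fix}(M)=\Omega$.*

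**Lemma 1.3.** [9, 23] *Let $M$ be a nonexpansive operator on a Hilbert space with $\Omega=\operatorname{Fix}(M)\neq\emptyset$, and let $p_n=M^np_0$.*

1. *For $q\in\Omega$, the sequence $\|p_n-q\|$ is nonincreasing. Hence $\|p_m-p_n\|\le2d(p_n,\Omega)$ for $m\ge n$. If $d(p_n,\Omega)\to0$, then $\{p_n\}$ converges strongly to a point of $\Omega$.*
2. *If $M$ is averaged, then $\|p_n-p_{n+1}\|\to0$.*
3. *The sequence $u_1=u$, $u_{j+1}=(u+jMu_j)/(j+1)$ converges strongly to $P_\Omega u$.*

**Lemma 1.4.** *Let $\Phi,\Psi$ be proper lower semicontinuous convex functions.*

1. *If $p=J^\Phi_\lambda z$ and $q=J^\Psi_\lambda y$, then*
$$\|p-q\|^2\le\|z-y\|^2+2\lambda\,[\Phi(q)-\Psi(q)+\Psi(p)-\Phi(p)].$$
2. *If $\min\Phi=0$, $p_{n+1}=J^\Phi_\lambda p_n$ and $d_n=d(p_n,\operatorname{argmin}\Phi)$, then*
$$\Phi(p_n)\le \frac{d_0^2}{2\lambda n},\qquad \lambda\Phi(p_{n+1})\le d_nd_{n+1}.$$

*Proof.* Adding the subgradient inequalities at $p$ and $q$ shows that $\lambda$ times the bracket is at least $\|p-q\|^2-\langle z-y,p-q\rangle$. This gives (1). The first estimate in (2) is from [3]. The second follows from the subgradient inequality $\lambda\Phi(p_{n+1})\le\|p_n-p_{n+1}\|d_{n+1}$, since firm nonexpansiveness gives $\|p_n-p_{n+1}\|\le d_n$. $\square$

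We now introduce the functions used in the proof. Identify $H$ with $X\oplus\mathbb R$, where $X$ has an orthonormal basis $\{e_{l,m}\}_{l,m\ge1}$. For $x\in X$ put $x^{l,m}=\langle x,e_{l,m}\rangle$, and call $x^{(l)}=(x^{l,m})_{m\ge 1}$ the $l$-th *block* of $x$. Let $\Pi_L$ be the projection onto the first $L$ blocks, and set

$$K=\{x: x^{l,m}\ge0,\ \|x^{(l)}\|\le4^{-l}\text{ for all }l,m\},\qquad D=K\times[0,1],$$

$K_L=\Pi_LK$ and $D_L=K_L\times[0,1]$. The set $K$ is convex and weakly compact, its diameter is less than $1$, and $\|x-\Pi_Lx\|\le4^{-L}$ on $K$.

A set $C\subset K$ has *order* $L$ if $C=\{x\in K:\Pi_Lx\in C\}$; it then also has every larger order. It is *independent of block* $l$ if membership in $C$ is the same for any two points of $K$ that differ only in block $l$.

Let $\mathcal G$ consist of the convex $1$-Lipschitz functions $G:K\to[0,1]$ whose zero set $Z(G)$ is nonempty. Put

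$$\Delta(G,G')=\inf\{\rho>0:G\vee\rho=G'\vee\rho\}.$$

This metric dominates the uniform distance. It is complete: along a Cauchy sequence, $G_i\vee\rho$ is eventually constant for each $\rho>0$, and the limit attains its infimum $0$ by weak compactness.

**Definition 1.5.** A *chain* is a finite list $(C_1,\eta_1),\dots,(C_r,\eta_r)$ in which $C_1\supset\dots\supset C_r$ are nonempty closed convex subsets of $K$ of finite order and $1\ge\eta_1\ge\dots\ge\eta_r>0$. We use the same letter for the chain and for the function $G=\max_i\eta_i\,d(\cdot,C_i)\in\mathcal G$. The chain has order $L$ if all its sets do. A *$\rho$-extension* of $G$ is a chain obtained by appending finitely many pairs, possibly none, with slopes $\eta_i\le\rho$.

Clearly $Z(G)=C_r$, and a $\rho$-extension $G'$ satisfies $\Delta(G,G')\le\rho$. We call an extension *small* when $\rho$ is small.

Fix positive rationals $1=r_0\ge r_1\ge\cdots$ tending to $0$, and put $c_k=\sqrt{r_{k-1}}$. The letter $t$ always denotes an irrational number in $(0,1)$. Let $I_k(t)$ be the interval $[ir_k,(i+1)r_k]$, $i\in\mathbb Z$, that contains $t$, and define on $[0,1]$ the convex function

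$$h_t(w)=\sup_{k\ge1}c_k\,d(w,I_k(t)).$$

Since $c_k\to0$ and $t$ is interior to every $I_k(t)$,

$$h_t(w)\ge c_k(|w-t|-r_k),\qquad h_t(w)=o(|w-t|)\ \text{ as } w\to t, \tag{1.5}$$

and for each $\rho>0$,

$$h_{t'}\vee\rho=h_t\vee\rho\quad\text{for all irrational } t' \text{ near } t. \tag{1.6}$$

For $G\in\mathcal G$ and $(x,w)\in D$ put $\Gamma_{G,t}(x,w)=G(x)\vee h_t(w)$ and

$$\Phi_{G,t}(x,w)=\Gamma_{G,t}(x,w)+\sum_{l\ge1}2^{-l}\big(\Gamma_{G,t}(x,w)+\|x^{(l)}\|-2\cdot4^{-l}\big)^+. \tag{1.7}$$

This function is convex and continuous on $D$. Extended by $+\infty$, it belongs to $\mathcal P$. When $\lambda$ and $t$ are understood, we write $J_G$ for $J_\lambda^{\Phi_{G,t}}$.

**Lemma 1.6.** *Let $G,G'\in\mathcal G$, $\Gamma=\Gamma_{G,t}$ and $\Phi=\Phi_{G,t}$.*

1. *$\Gamma\le\Phi\le\Gamma+2\Gamma^{3/2}$ on $D$. Hence $\min\Phi=0$ and $\operatorname{argmin}\Phi=Z(G)\times\{t\}$.*
2. *$\|J_G^nz-J_{G'}^nz\|^2\le8\lambda n\,\Delta(G,G')$.*
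3. *If $G$ is a chain of order $L$, then $J_GD_L\subset D_L$.*
4. *If $G$ is a $\Delta$-limit of chains, $z\in D$, and $J_Gz$ does not minimize $\Phi$, then $J_Gz\in D_L$ for some $L$.*

*Proof.* (1) The $l$-th term in (1.7) is at most $2^{-l}\Gamma$, and it vanishes unless $2^{-l}<\sqrt\Gamma$.

(2) We have $|\Phi_{G,t}-\Phi_{G',t}|\le2\Delta(G,G')$ on $D$. Apply Lemma 1.4(1) $n$ times.

(3) Applying $\Pi_L$ to the first component of $J_Gz$ increases neither $\Phi$ nor the distance to $z\in D_L$. The claim follows from uniqueness of the minimizer.

(4) Write $z=(x,w)$ and $p=J_Gz=(y,w')$, so that $\Gamma(p)>0$. Choose a chain $F$ with $\Delta(F,G)<\Gamma(p)$. Let $l$ exceed an order of $F$ and satisfy $2\cdot4^{-l}\le\Gamma(p)$ and $2^{-l}<\lambda$. Replacing $y^{(l)}$ by $0$ leaves $\Gamma_{F,t}$ unchanged, and hence also $\Gamma$. It therefore lowers $\lambda\Phi$ by $\lambda2^{-l}\|y^{(l)}\|$. It raises $\frac12\|p-z\|^2$ by at most $\langle x^{(l)},y^{(l)}\rangle\le4^{-l}\|y^{(l)}\|$. Minimality forces $y^{(l)}=0$. $\square$

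Let $\mathcal S_j$ be the set of triples $\zeta=(\lambda,t,z)$ with $1/j\le\lambda\le j$ and $z\in D$. The next lemma says that appending a set with a small slope acts on the limits of orbits as a projection.

**Lemma 1.7.** *Let $G$ be a chain, $j\ge1$ and $\sigma>0$.*

1. *Uniformly for $\zeta\in\mathcal S_j$, the orbit $J_G^nz$ converges to a point $(\Lambda_G(\zeta),t)$ with $\Lambda_G(\zeta)\in Z(G)$.*
2. *There are $n\ge1$ and $\rho>0$ such that $\|J_{G'}^nz-(\Lambda_G(\zeta),t)\|\le\sigma$ for all $\zeta\in\mathcal S_j$ and all $G'\in\mathcal G$ with $\Delta(G,G')\le\rho$. If such a $G'$ is a chain, then*
$$\|\Lambda_{G'}(\zeta)-q\|\le\sigma+\|\Lambda_G(\zeta)-q\|\quad\text{for all } q\in Z(G').$$
3. *Let $Z(G)\supset C_1\supset\dots\supset C_r$ be nonempty closed convex sets of finite order. Appending these sets with suitable slopes gives arbitrarily small extensions $G'$ with*
$$\|\Lambda_{G'}(\zeta)-P_{C_r}\cdots P_{C_1}\Lambda_G(\zeta)\|\le\sigma\quad\text{for all }\zeta\in\mathcal S_j.$$

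*Proof.* (1) Lemma 1.4(2) gives $\Phi_{G,t}(J_G^nz)\le j/n$. If $\eta$ is the last slope of $G$, then $\Phi_{G,t}(x,w)\ge\eta\, d(x,Z(G))\vee c_k(|w-t|-r_k)$ for all $k$. So the distance from $J_G^nz$ to $Z(G)\times\{t\}$ tends to $0$ uniformly, and Lemma 1.3(1) applies.

(2) Combine (1), Lemma 1.6(2) and Lemma 1.3(1).

(3) Since projections are nonexpansive, induction reduces the claim to one set $C$. Let $G'$ be $G$ with $(C,\eta)$ appended. Put $p=\Lambda_G(\zeta)$, $q=P_Cp$, and $\Psi(x,w)=\eta\,d(x,C)$ on $H$. The $J^\Psi_\lambda$-orbit of $(p,t)$ moves along $[p,q]\times\{t\}$ in steps of length $\lambda\eta$, except possibly the last. It reaches $(q,t)$ in at most $\lceil1/(\lambda\eta)\rceil$ steps.

Since $[p,q]\subset Z(G)$, on this segment $\Gamma_{G',t}=\Psi\le\eta$, and so $\Phi_{G',t}-\Psi\le2\eta^{3/2}$. Also $\Psi\le\Phi_{G',t}$ everywhere. By (2), for small $\eta$ the $J_{G'}$-orbit of $z$ comes within $\sigma/2$ of $(p,t)$. From that moment, compare it with the $J^\Psi_\lambda$-orbit. By Lemma 1.4(1), their squared distance grows by at most $4\lambda\eta^{3/2}$ per step. Hence the $J_{G'}$-orbit comes within $(\sigma^2/4+8j\sqrt\eta)^{1/2}$ of the minimizer $(q,t)$, and it stays that close. For small $\eta$ this bound is at most $\sigma$. $\square$

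Given a strongly convergent method, choose $t$ uniformly and independently of $\omega$, and let $\mathbb P$ be the law of $(\omega,t)$. For $G\in\mathcal G$, let $x_n(G)$ be the projection onto $K$ of the $X$-component of the $n$-th iterate on $\Phi_{G,t}$. Answers depend continuously on $(t,\lambda,z)$, by continuity of resolvents, (1.6) and Lemma 1.4(1). Hence the $x_n(G)$ are random variables, and they converge in norm $\mathbb P$-almost surely.

**Lemma 1.8.** *If $\Delta(G_i,G)\to0$, then almost surely, for each $n$, we have $x_n(G_i)=x_n(G)$ for all large $i$.*

*Proof.* Consider a query at $z=(x,w)$, and let $p=J_Gz$. If $\Gamma_{G,t}(p)=0$, then $p=(y,t)$ and $\Phi_{G,t}(y,w')=o(|w'-t|)$ by (1.5) and Lemma 1.6(1). Minimality in $w'$ then forces $w=t$.

So if $w\ne t$, then $\Gamma_{G,t}(p)>0$. In that case, for all $(G',t')$ near $(G,t)$, the functions $\Phi_{G',t'}$ and $\Phi_{G,t}$ agree near $p$, by (1.6) and the definition of $\Delta$. A local minimizer of a convex function is global, so the answer is unchanged. Each iterate depends on finitely many answers. It therefore suffices to show that, almost surely, no query on $\Phi_{G,t}$ has $w=t$.

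Fix $\omega$ and a countable dense set of irrationals $t'\in(0,1)$. Let $W$ be the countable set of the last coordinates $w$ of all queries made on these $\Phi_{G,t'}$. Suppose that some query on $\Phi_{G,t}$ has $w=t$, and take the first one. The preceding answers are unchanged when $t$ is replaced by a nearby $t'$. So the same query is made on $\Phi_{G,t'}$, and $t\in W$. Fubini's theorem finishes the proof. $\square$

## 2 Main Results

**Theorem 2.1.** *Let $H$ be a separable infinite-dimensional real Hilbert space, and let a strongly convergent method in the sense of Definition 1.1 be given. Let $\{a_n\}$ and $\{b_n\}$ be positive sequences tending to $0$, and let $0<\varepsilon<1$. Then there is $\Phi\in\mathcal P$ such that the SMVIP (1.4) has the following properties:*

*(i) For every $\lambda>0$, every $\gamma$ and every $p_0\in H$, Moudafi's iteration (1.2) converges strongly to some $p\in\Omega$, and $\|p_n-p\|\le a_n$ for all sufficiently large $n$.*

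*(ii) With probability at least $1-\varepsilon$, the iterates of the method satisfy $d(z_n,\Omega)\ge b_n$ for all $n\ge1$. For a deterministic method this holds with certainty.*

The idea is to shrink the solution set repeatedly so as to exclude the iterates produced so far, but only where an affine function, the gate, is positive. Between these cuts we carry the orbits of (1.2) into a remote coordinate, and we lower the gate by a multiple of that coordinate. A norm convergent sequence cannot follow into remote coordinates, so the method remains exposed to all cuts. Each orbit of (1.2) eventually reaches a region where the gate is negative and is left alone.

*Proof.* For $R>0$, the resolvent of $R^2\Phi(\cdot/R)$ is $RJ^\Phi_\lambda(\cdot/R)$. After rescaling the method and both sequences, we may therefore assume $b_n\le1/32$ for all $n$. Choose the numbers $r_k$ and integers $0=\tau_1<\tau_2<\cdots$ so that

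$$8r_k\le\min_{1\le n\le2k}a_n\quad(k\ge1),\qquad b_n\le4^{-i}/8\quad(n>\tau_i). \tag{2.1}$$

**Step 1. Stages.** A *gate of order* $L$ is an affine $4^L$-Lipschitz function $\psi$ on $X$ with $\psi=\psi\circ\Pi_L$ and $\psi\le1$ on $K$. Inequalities between gates are understood on $K$. Put

$$Q(G,\psi,i)=\mathbb P\big\{\psi(x_n(G))\ge\tfrac12\text{ and }d(x_n(G),Z(G))<b_n\text{ for some }n\le\tau_i\big\}.$$

This quantity is nondecreasing in $\psi$ and in $i$. Extensions shrink $Z(G)$. So, by Lemma 1.8, a strict upper bound for $Q(G,\psi,i)$ persists for all sufficiently small extensions of a chain $G$.

A *stage* $(G,L,\psi)$ consists of a chain and a gate, both of order $L$, with $Q(G,\psi,L+1)<\varepsilon/2$. An extension $F$ of $G$ *respects* this stage if there is $v\in K$ with $\Pi_Lv=0$ such that

$$x+sv\in Z(F)\quad\text{whenever } x\in Z(G)\cap K_L\text{ and }\psi(x)^+\le s\le1. \tag{2.2}$$

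If $F$ has order $N\ge L$, we may take $v\in K_N$. The chain $G$ respects its own stage, with $v=0$.

This relation is transitive in the following sense. Suppose that $(G',L',\psi')$ is a stage with $L'\ge L$ and $\psi'\le\psi$, and that $G'$ respects $(G,L,\psi)$ with $v\in K_{L'}$. If $F$ respects $(G',L',\psi')$ with $v'$, then $F$ respects $(G,L,\psi)$ with $v+v'$. Indeed, for $x,s$ as in (2.2), the point $x+sv$ lies in $Z(G')\cap K_{L'}$ and satisfies $\psi'(x+sv)\le\psi(x)\le s$.

Steps 2 to 5 prove the following statement.

**Claim.** *Let $(G,L,\psi)$ be a stage, $j\ge1$ and $\mu,\rho>0$. There are a stage $(G',L',\psi')$ and $\rho'\in(0,\rho]$ such that $L'>L$, $\psi'\le\psi$, the chain $G'$ is a $\rho$-extension of $G$ respecting $(G,L,\psi)$, and:*

*(a) $\psi'(\Lambda_{G'}(\zeta))\le-\mu$ for all $\zeta=(\lambda,t,z)\in\mathcal S_j$ with $z\in D_L$;*

*(b) $\mathbb E\sup_n(\psi-\psi')(x_n(F))\le4\mu$ for every $\rho'$-extension $F$ of $G'$ respecting $(G',L',\psi')$.*

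In these steps $\zeta$ ranges over the triples in (a). Put $l=L+3$, $\kappa=4^{l+1}$ and

$$\psi_k(x)=\psi(x)-2\cdot4^lx^{l,k}-2\mu,\qquad V(F,k)=\sup_\zeta\psi_k(\Lambda_F(\zeta)).$$

Each $\psi_k$ is $\kappa$-Lipschitz, is at most $\psi$, and is a gate of every order $N>l$. We call $(F,k,i)$ a *carrier* if $i>L$, $i\ne l$, and:

- (C1) $F$ is a $\rho$-extension of $G$ respecting $(G,L,\psi)$;
- (C2) $Z(F)=\{x\in Y:x^{l,m}=0\text{ for }m<k\}$, where $Y\subset K$ is closed, convex, of finite order, and independent of blocks $i$ and $l$;
- (C3) $Q(F,\psi,i)<\varepsilon/2$;
- (C4) $V(F,k)<-\mu$.

Extensions obtained from Lemma 1.7(3) are always taken small enough to remain $\rho$-extensions of $G$ and to preserve the strict bounds on $Q$ in use.

We need one observation. Let $Z\subset K$ be nonempty, closed, convex and independent of a block $i>L$. Let $C=\{x\in Z:x^{i,m}\ge\delta\psi(x)\}$ with $0<\delta\le4^{-i}$. Then

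$$\psi(P_Cx)\le\psi(x)\quad\text{for }x\in Z. \tag{2.3}$$

Otherwise, replacing block $i$ of $x$ by that of $P_Cx$ would give a different point of $C$ at least as close to $x$.

**Step 2. A carrier exists.** Put $\delta=4^{-l}$ and

$$C_1=\{x\in Z(G):x^{l-1,1}+x^{l,1}\ge\delta\psi(x)\},\qquad C_2=\{x\in Z(G):x^{l-1,1}\ge\delta\psi(x)\}.$$

Then $C_1\supset C_2$. Let $p=\Lambda_G(\zeta)$, which lies in $K_L$ by Lemma 1.6(3), and let $p'=P_{C_1}p$. Given $\Pi_Lp'$, the remaining blocks of $p'$ have the least norm allowed by the constraint. Hence

$$p'-\Pi_Lp'=\tfrac\delta2\,\psi(p')^+(e_{l-1,1}+e_{l,1}),$$

and so $\psi_1(p')\le-2\mu$. The projection $P_{C_2}$ leaves block $l$ of $p'$ unchanged and, by (2.3), does not increase $\psi$. Thus $\psi_1(P_{C_2}P_{C_1}p)\le-2\mu$.

Lemma 1.7(3) with $\sigma<\mu/\kappa$ now gives a carrier $(F,1,L+1)$. Here $Y=C_2$, and (2.2) holds with $v=\delta e_{l-1,1}$.

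**Step 3. Every carrier $(F,k,i)$ has arbitrarily small extensions $F'$ such that $(F',k+1,i)$ is a carrier.** For an integer $r\ge 2$ and $0\le\nu\le r$, put $\phi_\nu=\nu\pi/(2r)$ and

$$C_\nu=\{x\in Z(F):x^{l,k}\sin\phi_\nu\le x^{l,k+1}\cos\phi_\nu\}.$$

These sets decrease from $C_0=Z(F)$ to $C_r=\{x\in Z(F):x^{l,k}=0\}$.

Let $x\in C_{\nu-1}\setminus C_\nu$. Projection onto the half-space defining $C_\nu$ replaces the pair $(x^{l,k},x^{l,k+1})$ by its projection onto the ray of angle $\phi_\nu$. By (C2) the resulting point lies in $C_\nu$, so it is $P_{C_\nu}x$. The length of the pair is multiplied by at least $\cos(\pi/(2r))$. Consequently, for $x\in Z(F)$,

$$\psi_{k+1}(P_{C_r}\cdots P_{C_1}x)\le\psi_k(x)+2\Big(1-\cos^r\frac{\pi}{2r}\Big).$$

The last term tends to $0$ as $r\to\infty$. So Lemma 1.7(3) gives arbitrarily small extensions $F'$ satisfying (C2)–(C4). By (C2), the vector $v$ for $F$ may be taken with $v^{(l)}=0$, and it then serves for $F'$.

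**Step 4. Halting and resuming.** Call $(F',k,N,\rho')$ a *halt* if $N>l$, $0<\rho'\le\rho$, and:

- $(F',k,N)$ is a carrier and $(F',N,\psi_k)$ is a stage;
- every $\rho'$-extension $F''$ of $F'$ respecting this stage has arbitrarily small extensions $F'''$ such that $(F''',k,N)$ is a carrier.

Such chains $F''$ are the *continuations* of the halt. A halt remains a halt if $\rho'$ is decreased. We show that every carrier $(F,k,i)$ has arbitrarily small extensions $F'$ that belong to a halt with the same $k$.

Choose $\sigma>0$ with $V(F,k)+5\kappa\sigma<-\mu$. Choose $N>\max\{i,l\}$ such that $4^{-N}\le\sigma$ and both $F$ and $Y$ have order $N-1$. Put $\delta=4^{-i}$ and

$$C=\{x\in Z(F):x^{i,m}\ge\delta\psi(x)\},$$

where $m$ is still to be chosen. The function $\delta\psi(x)-x^{i,m}$ is $2$-Lipschitz. So $d(x,C)\ge\delta/8$ whenever $\psi(x)\ge\frac12$ and $x^{i,m}\le\delta/4$. If $F'$ is obtained by appending $C$, then (2.1) gives

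$$\begin{aligned}Q(F',\psi,N+1)\le{}&Q(F,\psi,i)+\mathbb P\{x_n(F)^{i,m}>\delta/4\text{ for some }n\le\tau_{N+1}\}\\&+\mathbb P\{x_n(F')\ne x_n(F)\text{ for some }n\le\tau_{N+1}\}.\end{aligned}$$

The second term tends to $0$ as $m\to\infty$. The third tends to $0$ with the new slope, by Lemma 1.8. On $Z(F)$, the projection $P_C$ leaves block $l$ unchanged by (C2), and it does not increase $\psi$ by (2.3). So for large $m$, Lemma 1.7(3) gives arbitrarily small extensions $F'$ with

$$Q(F',\psi,N+1)<\varepsilon/2,\qquad V(F',k)\le V(F,k)+\kappa\sigma. \tag{2.4}$$

To obtain (C1), replace block $i$ of the vector for $F$ by $\delta e_{i,m}$. Call the result $v$; we may take $v\in K_N$. Thus $(F',k,N)$ is a carrier and $(F',N,\psi_k)$ is a stage.

Choose $\rho'\le\rho$ so small that Lemma 1.7(2) holds for $F'$ and $\sigma$, and that $Q(\cdot,\psi,N)<\varepsilon/2$ for all $\rho'$-extensions of $F'$. Let $F''$ be a $\rho'$-extension of order $N'\ge N$ that respects $(F',N,\psi_k)$ with $v'\in K_{N'}$. Note that $\|v'\|\le4^{-N}\le\sigma$. Define

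$$C'=\{x\in C:\Pi_{N'}x-\Pi_Nx=sv'\text{ for some }s\in[\psi(x)^+,1]\}.$$

This set is closed, convex and of order $N'$. It lies in $Z(F'')$, by (2.2) for $F''$ and because $\psi_k\le\psi$. The new condition involves neither block $l$ nor block $N$, so $C'$ has the form (C2) with $N$ in place of $i$. Moreover, $C'$ contains $x+s(v+v')$ whenever $x\in Z(G)\cap K_L$ and $\psi(x)^+\le s\le1$.

Let $p=\Lambda_{F'}(\zeta)\in C\cap K_N$ and $q=p+v'\in C'$. Lemma 1.7(2) gives $\|\Lambda_{F''}(\zeta)-q\|\le2\sigma$. Since $P_{C'}q=q$, we get $\|P_{C'}\Lambda_{F''}(\zeta)-p\|\le3\sigma$. Appending $C'$ by Lemma 1.7(3) yields arbitrarily small extensions $F'''$ of $F''$ with $\|\Lambda_{F'''}(\zeta)-\Lambda_{F'}(\zeta)\|\le4\sigma$ for all $\zeta$. By (2.4), $V(F''',k)<-\mu$. So $(F''',k,N)$ is a carrier, and $(F',k,N,\rho')$ is a halt.

**Step 5. Proof of the Claim.** Let $\mathcal F\subset\mathcal G$ be the set of all continuations of all halts. It is nonempty by Steps 2 and 4, and its closure $\overline{\mathcal F}$ is complete. Put

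$$\mathcal F_m=\Big\{F\in\overline{\mathcal F}:\ \mathbb E\,\sup_n\,\sup_{k\ge m}x_n(F)^{l,k}\le4^{-l}\mu\Big\}.$$

These sets are closed, by Lemma 1.8 and Fatou's lemma. For each $F$, the sequence $\{x_n(F)\}$ almost surely converges in norm, so the double supremum almost surely tends to $0$ as $m\to\infty$. By dominated convergence, the sets $\mathcal F_m$ cover $\overline{\mathcal F}$. Baire's theorem gives an index $m$, a continuation $F^*$ and $\rho^*>0$ such that every $F\in\mathcal F$ with $\Delta(F,F^*)\le\rho^*$ lies in $\mathcal F_m$.

Using only slopes at most $\rho^*$, extend $F^*$ to a carrier, apply Step 3 until $k\ge m$, and then apply Step 4. We obtain a halt $(G',k,L',\rho')$, and we may assume $\rho'\le\rho^*$. Put $\psi'=\psi_k$. Property (a) follows from (C4). Every continuation of this halt is a $\rho^*$-extension of $F^*$, so it lies in $\mathcal F_m$. Since $(\psi-\psi')(x)=2\cdot4^lx^{l,k}+2\mu$, property (b) follows.

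**Step 6. The function $\Phi$.** Start with the stage $(G_0,L_0,\chi_0)$ given by the chain $(K,1)$, the order $L_0=0$ and the gate $\chi_0=1$. Put $\rho_0=1$ and $\mu_j=2^{-j}\varepsilon/16$. For $j\ge1$, apply the Claim to stage $j-1$ with $j,\mu_j,\rho_{j-1}$. This gives a stage $(G_j,L_j,\chi_j)$ and a number $\rho_j\le\rho_{j-1}$. Before continuing, decrease $\rho_j$ so that $\rho_j\le1/j$ and Lemma 1.7(2) holds for $G_j$, $j$ and $\sigma_j=4^{-L_j}\mu_j$.

By transitivity, for $i\ge j$ the chain $G_i$ is a $\rho_j$-extension of $G_j$ respecting stage $j$. Let $G_\infty=\sup_jG_j$. Then $G_\infty\in\mathcal G$, $\Delta(G_\infty,G_j)\le\rho_j$, and $Z_\infty:=Z(G_\infty)=\bigcap_jZ(G_j)$. Taking $s=0$ in (2.2) gives

$$\{x\in Z(G_j)\cap K_{L_j}:\chi_j(x)\le0\}\subset Z_\infty. \tag{2.5}$$

We take $\Phi=\Phi_{G_\infty,t}$, with $t$ chosen in the next step. Thus $\Omega=Z_\infty\times\{t\}$.

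**Step 7. Proof of (ii).** By (b),

$$\mathbb E\sup_n\big(1-\chi_j(x_n(G_j))\big)\le\sum_{i=1}^j4\mu_i\le\varepsilon/4.$$

By Markov's inequality, the probability that $\chi_j(x_n(G_j))<\frac12$ for some $n$ is at most $\varepsilon/2$. Since $Q(G_j,\chi_j,L_j+1)<\varepsilon/2$, the event

$$\mathcal A_j=\{d(x_n(G_j),Z(G_j))<b_n\text{ for some }n\le\tau_{L_j+1}\}$$

has probability at most $\varepsilon$.

Suppose that an iterate on $\Phi_{G_\infty,t}$ satisfies $d(z_n,\Omega)<b_n$. Then $d(x_n(G_\infty),Z_\infty)<b_n$. By Lemma 1.8, outside a null set $\mathcal A_j$ then occurs for all large $j$. By Fatou's lemma, this has $\mathbb P$-probability at most $\varepsilon$. Fubini's theorem gives an irrational $t$ for which (ii) holds.

**Step 8. Proof of (i).** Fix $\lambda>0$ and $p_0\in H$. Then $p_n\in D$ for $n\ge1$. We may assume that no $p_n$ lies in $\Omega$. By Lemma 1.6(4), each $p_n$ with $n\ge2$ lies in some $D_L$.

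Choose $j$ with $\zeta=(\lambda,t,p_2)\in\mathcal S_j$ and $p_2\in D_{L_{j-1}}$. Put $q=\Lambda_{G_j}(\zeta)\in Z(G_j)\cap K_{L_j}$. By (a), $\chi_j(q)\le-\mu_j$. Hence $q\in Z_\infty$ by (2.5), and $\chi_j\le0$ within distance $\sigma_j$ of $q$. By the choice of $\rho_j$, there is $m\ge2$ with $\|p_m-(q,t)\|\le\sigma_j$. Choose $i\ge j$ such that $p_m$ belongs to

$$S=\{z\in D_{L_i}:\|z-(q,t)\|\le\sigma_j\}.$$

For $(x,w)\in S$, the point $x'=P_{Z(G_i)}x$ lies in $K_{L_i}$ and within $\sigma_j$ of $q$. So $\chi_i(x')\le\chi_j(x')\le0$, and $x'\in Z_\infty$ by (2.5). Thus $Z(G_i)$ and all sets appended later are at the same distance $d(x,Z_\infty)$ from $x$. The later slopes do not exceed the last slope $\eta$ of $G_i$, so

$$G_\infty(x)=G_i(x)\ge\eta\,d(x,Z_\infty)\quad\text{for }(x,w)\in S. \tag{2.6}$$

By Lemmas 1.6(3) and 1.3(1), $J_{G_i}$ maps $S$ into $S$. We have $\Phi\ge\Phi_{G_i,t}$, with equality on $S$, so $J_{G_\infty}=J_{G_i}$ on $S$. Hence $p_n\in S$ for all $n\ge m$.

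Put $d_n=d(p_n,\Omega)$. For $p_n=(x,w)$, one of $d(x,Z_\infty)$ and $|w-t|$ is at least $d_n/2$. So (2.6) and (1.5) give

$$\Phi(p_n)\ge c_kd_n/4\quad\text{if } n\ge m,\ c_k\le\eta\text{ and }d_n\ge4r_k. \tag{2.7}$$

Since $\Phi(p_n)\to0$, it follows that $d_n\to0$.

Choose $k_0$ with $c_{k_0}\le\eta$ and $16\sqrt{r_{k_0}}\le\lambda$. Suppose that $n\ge m$, $k\ge k_0$ and $d_n<4r_k$. If $d_{n+1}\ge4r_{k+1}$, then (2.7) and Lemma 1.4(2) give

$$\lambda\sqrt{r_k}\,d_{n+1}/4\le\lambda\Phi(p_{n+1})\le d_nd_{n+1}<4r_kd_{n+1},$$

contrary to the choice of $k_0$. Therefore $d_{n+1}<4r_{k+1}$. Starting from an index with $d_n<4r_{k_0}$, induction gives $d_n<4r_{\lceil n/2\rceil}$ for all large $n$. By Lemma 1.3(1) and (2.1), $\{p_n\}$ converges strongly to some $p\in\Omega$, and $\|p_n-p\|\le2d_n\le a_n$ for all large $n$. $\square$

**Remark.** Fix positive integers $\nu_n\to\infty$, however slowly. Take $a_n=2^{-n}$ and $b_n=1/\nu_n$. Then every deterministic strongly convergent method has a problem on which $d(p_{\nu_n},\Omega)/d(z_n,\Omega)\to0$ for every orbit of (1.2). So no such method keeps up with Moudafi's iteration even after a prescribed slowdown. Since (1.2) keeps up with itself, the theorem also implies Güler's result [3] for constant step sizes.

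The same obstruction arises in smooth minimization.

**Corollary 2.2.** *Let $H,\{a_n\},\{b_n\},\varepsilon$ be as in Theorem 2.1. Consider a method as in Definition 1.1, but with a query $z$ answered by $(\varphi(z),\nabla\varphi(z))$. Suppose that its iterates almost surely converge in norm for every convex $\varphi:H\to\mathbb R$ that has a minimizer and a $1$-Lipschitz gradient. Then there is such a $\varphi$ for which the method satisfies (ii) with $\Omega=\operatorname{argmin}\varphi$, while gradient descent $p_{n+1}=p_n-\nabla\varphi(p_n)$ satisfies the conclusion of (i) for every $p_0$.*

*Proof.* For $\Phi\in\mathcal P$, the Moreau envelope $\varphi(z)=\Phi(J^\Phi_1z)+\frac12\|z-J^\Phi_1z\|^2$ is convex and has the same minimizers as $\Phi$. Its gradient $I-J_1^\Phi$ is $1$-Lipschitz [23]. So running the given method on $\varphi$ is a strongly convergent method in the sense of Definition 1.1, and gradient descent is (1.2) with $\lambda=1$. $\square$

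We now show the limits of Theorem 2.1. Return to the general problem (1.1), fix positive integers $m_1<m_2<\cdots$, and put

$$\Sigma_n(x)=\sum_{i:\,m_{i+1}\le n}\|M^{m_{i+1}}x-M^{m_i}x\|.$$

**Theorem 2.3.** *Assume the hypotheses of Lemma 1.2. Let $u,p_0\in H_1$, let $p_n=M^np_0$, and let $\{u_j\}$ be as in Lemma 1.3(3).*

*(i) Form $x_0,x_1,\dots$ by joining runs $j=1,2,\dots$, where run $j$ lists $u_j,Mu_j,M^2u_j,\dots$ and stops at the first $n$, if any, with $\Sigma_n(u_j)>j$. Then $\{x_n\}$ converges strongly to some $x^*\in\Omega$. Moreover, let*

$$E(n)=\sup\{d(M^nx,\Omega):\|x-P_\Omega u\|\le\|u-P_\Omega u\|\}.$$

*If $\sum_iE(m_i)<\infty$, then there is $n_0$ such that $x_{n+1}=Mx_n$ and $\|x_n-x^*\|\le2E(n-n_0)$ for $n\ge n_0$.*

*(ii) Let $y_n$ be the projection of $p_n$ onto the closed ball with centre $u_n$ and radius $1/(1+\Sigma_n(p_0))$. Then $\{y_n\}$ converges strongly to a point of $\Omega$. If $\Omega$ is a singleton and $\sum_id(p_{m_i},\Omega)<\infty$, then $y_n=p_n$ for all large $n$.*

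*Proof.* If $\sup_n\Sigma_n(x)<\infty$, then $\{M^{m_i}x\}$ is a Cauchy sequence. Its limit lies in $\Omega$ by Lemma 1.3(2), and the whole orbit converges to it by Lemma 1.3(1). The latter lemma also gives

$$\Sigma_n(x)\le2\sum_id(M^{m_i}x,\Omega). \tag{2.8}$$

(i) If some run never stops, convergence follows from the observation above. Otherwise, every point of run $j$ is within $\|u_j-P_\Omega u\|$ of $P_\Omega u$, so $x_n\to P_\Omega u$. By induction, all $u_j$ lie in the ball defining $E$. By (2.8), a run with $j\ge2\sum_iE(m_i)$ never stops. So under the summability assumption there is a last run. Let $n_0$ be its first index and apply Lemma 1.3(1).

(ii) If $\Sigma_n(p_0)\to\infty$, then $y_n\to P_\Omega u$. Otherwise $p_n\to p\in\Omega$ and the radii have a positive limit, so $\{y_n\}$ converges to a point of the segment $[P_\Omega u,p]\subset\Omega$. Under the additional assumptions, (2.8) puts us in the second case with $p=P_\Omega u$. Then $p_n$ eventually lies in the ball. $\square$

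**Remark.** For any prescribed rate $a_n\to0$, one can choose $m_i$ with $\sum_ia_{m_i}<\infty$. The choice $m_i=2^i$ covers all linear and polynomial rates at once. Hence, in general, the rate in Theorem 2.1(i) cannot be made uniform on bounded sets, and the solution cannot be made unique.

Nor can one take $\varepsilon=0$ when $a_n<b_n$. To see this, draw an unbounded random integer $N$, announce $p_n$ while $\Sigma_n(p_0)\le N$, and announce $u_n$ afterwards. This method is strongly convergent. On a problem with property (i) of Theorem 2.1, it follows (1.2) forever with positive probability. Finally, infinite dimension is necessary, since otherwise (1.2) itself converges strongly.

## 3 Numerical examples

We revisit the test problem of [13]. The figures below are proved bounds, not the output of a computer run.

**Example 3.1.** Let $H_1=H_2=\mathbb R^2$ and

$$A=\begin{pmatrix}7&9\\2&1\end{pmatrix},\quad B_1=\begin{pmatrix}8&0\\0&5\end{pmatrix},\quad B_2=\begin{pmatrix}7&0\\0&6\end{pmatrix},\quad f=g=0.1\,I.$$

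Then $\Omega=\{0\}$. As in [13], take $\gamma=0.5/\|A\|^2$, $u=(1,1)^T$, $p_0=(10,10)^T$, $\alpha_n=1/n$ and $0\le\theta_n\le\frac12$. The value of $\lambda$ is not specified there, and we take $\lambda=1$. Then $M$ is linear and $\|M\|\le\|U\|=0.15$, so $\|p_n\|\le10\sqrt2\,(0.15)^n$.

For (1.3), put $\epsilon_n=\max\{\|x_{n-1}\|,\|x_n\|,\|x_{n+1}\|\}$. Since $\|w_n\|\le2\epsilon_n$, we get $\sqrt2/n\le\|x_{n+1}\|+0.15\|w_n\|\le1.3\,\epsilon_n$. Hence $\epsilon_n>1/n$.

For the method of Theorem 2.3(i) with $m_i=2^i$, estimate (2.8) gives $\Sigma_n(u)<0.07$. So the first run never stops, and the error is at most $\sqrt2\,(0.15)^n$.

| $n$ | $\epsilon_n$ for (1.3), lower bound | Error of (1.2), upper bound | Error in Theorem 2.3(i), upper bound |
|---|---|---|---|
| 10 | $0.1$ | $8.2\times10^{-8}$ | $8.2\times10^{-9}$ |
| 20 | $0.05$ | $4.8\times10^{-16}$ | $4.8\times10^{-17}$ |
| 30 | $0.033$ | $2.8\times10^{-24}$ | $2.8\times10^{-25}$ |

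**Remark 3.2.** For every $\lambda\in(0,20)$, the same calculation gives $\|M\|<1$ and $\epsilon_n\ge\sqrt2/(3n)$. So the advantage of (1.3) reported in [13] for the first thirty iterations is temporary. On this problem the loss of speed can be avoided by Theorem 2.3. By Theorem 2.1, no strongly convergent method in the sense of Definition 1.1 avoids it on all problems.

## References

[1] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, *Numer. Algorithms*, **8** (1994), 221–239.

[2] A. Moudafi, Split monotone variational inclusions, *J. Optim. Theory Appl.*, **150** (2011), 275–283.

[3] O. Güler, On the convergence of the proximal point algorithm for convex minimization, *SIAM J. Control Optim.*, **29** (1991), 403–419.

[4] H. S. Hundal, An alternating projection that does not converge in norm, *Nonlinear Anal.*, **57** (2004), 35–61.

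[5] H. H. Bauschke, E. Matoušková, S. Reich, Projection and proximal point methods: convergence results and counterexamples, *Nonlinear Anal.*, **56** (2004), 715–738.

[6] H. H. Bauschke, T. T. Tung, Cesàro means of firmly nonexpansive iterates need not converge strongly, arXiv:2605.25491, 2026.

[7] FISTA converges only weakly, preprint, arXiv:2612.10287, 2026.

[8] B. Halpern, Fixed points of nonexpanding maps, *Bull. Amer. Math. Soc.*, **73** (1967), 957–961.

[9] R. Wittmann, Approximation of fixed points of nonexpansive mappings, *Arch. Math.*, **58** (1992), 486–491.

[10] M. V. Solodov, B. F. Svaiter, Forcing strong convergence of proximal point iterations in a Hilbert space, *Math. Program.*, **87** (2000), 189–202.

[11] H. H. Bauschke, P. L. Combettes, A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces, *Math. Oper. Res.*, **26** (2001), 248–264.

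[12] F. Alvarez, H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, *Set-Valued Anal.*, **9** (2001), 3–11.

[13] Huang Shuang, Lin Wang, An inertial method for solving split monotone variational inclusion problems in Hilbert spaces, Hikari Ltd., 2020.

[14] S. He, H.-K. Xu, Q.-L. Dong, N. Mei, Convergence analysis of the Halpern iteration with adaptive anchoring parameters, *Math. Comp.*, **93** (2024), 327–345.

[15] F. Lieder, On the convergence rate of the Halpern-iteration, *Optim. Lett.*, **15** (2021), 405–418.

[16] J. Park, E. K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, *Proc. 39th International Conference on Machine Learning*, PMLR **162**, 2022.

[17] A. S. Nemirovsky, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[18] O. Hinder, Y. Jiang, Asymptotic lower bounds for continuous optimization, arXiv:2609.34303, 2026.

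[19] H. H. Bauschke, F. Deutsch, H. Hundal, Characterizing arbitrarily slow convergence in the method of alternating projections, *Int. Trans. Oper. Res.*, **16** (2009), 413–425.

[20] E. Neumann, Computational problems in metric fixed point theory and their Weihrauch degrees, *Log. Methods Comput. Sci.*, **11** (2015), no. 4:20.

[21] A. Genel, J. Lindenstrauss, An example concerning fixed points, *Israel J. Math.*, **22** (1975), 81–86.

[22] J.-P. Delahaye, B. Germain-Bonne, Résultats négatifs en accélération de la convergence, *Numer. Math.*, **35** (1980), 443–457.

[23] H. H. Bauschke, P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.
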